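# How Far Should Users Imagine? The Feedback Complexity of Personalized Aggregative Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized aggregative optimization, $N$ agents minimize a sum of partly unknown costs, each depending on a local decision and on an aggregate of all decisions. Existing schemes learn these costs by asking users to rate hypothetical situations. We determine how much feedback is needed when a question must lie within distance $c>0$ of the situation actually implemented. We consider static, smooth, nonconvex costs in fixed dimension, with exact answers, and we count only feedback rounds. For per-agent accuracy $\varepsilon$ and $N$ at least of order $1/\varepsilon$, we find the minimax number of rounds up to powers of $\log(1/\varepsilon)$. Once $N$ exceeds a fixed power of $1/\varepsilon$, we find it up to constants. The rate has three terms, due to (i) steering the aggregate while the agents explore, (ii) visiting the possible aggregates, and (iii) sharing questions among users.

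**Keywords:** Aggregative Optimization, Personalized Optimization, Users' Feedback, Query Complexity

## 1. Introduction

Aggregative optimization (Li et al., 2021) models cooperating agents whose costs depend on their own decisions and on a global quantity, such as the barycenter of a team of robots. In personalized optimization (Simonetto et al., 2021), part of each cost is the dissatisfaction of a user and must be learned from feedback.

Brumali et al. (2024) combine the two frameworks in ANN-PAT. In its measurement step, each agent perturbs both its decision and its estimate of the aggregate, and the user rates the perturbed pair. In the reported simulations, the perturbations are as large as the feasible set. These questions are hypothetical in an essential way: the network has one aggregate at a time, yet different users rate different aggregates simultaneously. This suggests a question. *What is gained by asking users to imagine, and how does the gain depend on how far they can imagine?*

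With exact answers and a smooth, strongly convex cost, the radius of the questions is irrelevant, since any positive radius yields gradients by finite differences. Strong convexity is assumed for ANN-PAT, for its successor DELTA (Brumali et al., 2025), and for ARGFree (Mehrnoosh et al., 2026), and the last two allow arbitrary evaluation points. Tang et al. (2023) use feedback on implemented joint actions, with guarantees for convex problems or stationary points. To our knowledge, the role of the radius in global optimization has not been studied.

This paper answers the question for static, smooth, nonconvex costs with exact feedback, when $N$ is at least of order $1/\varepsilon$. For example, take planar decisions and aggregates, as in the simulations of Brumali et al. (2024), bounded second derivatives, and $N$ at most polynomial in $1/\varepsilon$. Up to logarithms, the optimal number of rounds is then
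$$\frac{1}{\varepsilon\,(c^2+\varepsilon)}.$$
It falls from $\varepsilon^{-2}$, the price of learning every cost everywhere, to $\varepsilon^{-1}$, the price of a problem with no coupling.

Several tools are borrowed. We use the Shapley–Folkman relaxation of Aubin and Ekeland (1976), see also Bonnans et al. (2023), and the multilevel Monte Carlo method of Heinrich and Sindambiwe (1999). Chebyshev estimators and moment matching follow Wu and Yang (2019), with the interpolation nodes of Špalek (2008). Closest to this part of our analysis, Zhang et al. (2026) show that $k$ binary trials on each of $N$ units predict average success within $n$ trials exactly when $n=o(\min\{k^2,k\log N\})$. The additional difficulty here is that exploring the decisions moves the aggregate, so the agents cannot sample freely. We handle it with a minimax design, in the spirit of Kiefer and Wolfowitz (1960), and prove that the resulting overhead is unavoidable.

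Section 2 sets up the problem. Section 3 describes the method and states the result, which is proved in Section 4 and illustrated in Section 5.

**Notation:** $\|\cdot\|$ is the maximum norm and logarithms are natural. Dyadic cubes of side $2^{-\ell}$ partition the unit cube, and $I_\ell(v)$ is the one containing $v$. We set $G_\ell:=2^{-\ell}\mathbb Z^d\cap[0,1]^d$. The letter $C$ denotes constants that depend only on the parameters $d,m,\beta$ below and may change from line to line.

## 2. Problem Formulation

The agents aim to solve
$$F^\star:=\min_{x\in X}F(x),\qquad F(x):=\frac1N\sum_{i=1}^N f_i(x_i,\sigma(x)),\qquad \sigma(x):=\frac1N\sum_{i=1}^N\phi_i(x_i), \tag{1}$$
where $X:=([0,1]^d)^N$ and $f_i:=V_i+U_i$. Fix integers $d,m,\beta\ge1$.

**Assumption 1 (Known Terms)** *The maps $\phi_i:[0,1]^d\to[0,1]^m$ and $V_i:[0,1]^{d+m}\to[-1,1]$ are known and continuous, and $V_i$ is $1$-Lipschitz in the aggregate.*

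**Assumption 2 (Users' Dissatisfaction)** *Each $U_i\in C^\beta([0,1]^{d+m})$ is unknown, and its partial derivatives of orders $0,\dots,\beta$ are bounded by $1$ in absolute value.*

Let $c\in(0,1]$. In one *round*, the network implements a configuration $x\in X$. Each agent $i$ then picks $u_i\in[0,1]^{d+m}$ with
$$\|u_i-(x_i,\sigma(x))\|\le c \tag{2}$$
and observes $U_i(u_i)$. This is the measurement step of ANN-PAT, with the tracked aggregate replaced by the true one and the perturbation chosen freely.

All choices may be randomized and may depend on all earlier answers. Communication and computation are not charged, so any such rule can be run on a connected network by relaying data.

The *feedback complexity* $\mathcal Q^\star(N,\varepsilon,c)$ is the least $Q$ with the following property. For all data satisfying Assumption 1, some algorithm uses at most $Q$ rounds and, for all $U_1,\dots,U_N$ satisfying Assumption 2, returns $\hat x$ with $F(\hat x)\le F^\star+\varepsilon$ with probability at least $3/4$.

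## 3. SURVEY-AND-COMMIT: Algorithm Description and Complexity Properties

The method first finds a good aggregate by pooling the answers of all users. Each agent then learns its own cost near that aggregate only.

### 3.1. Local models from users' feedback

Let $T_{i,u}$ be the Taylor polynomial of $U_i$ at $u$ of degree $\beta-1$, and let $C_1:=(d+m)^\beta$. The model $\hat f_{i,u}(v):=V_i(v)+T_{i,u}(v)+C_1\|v-u\|^\beta$ is $C$-Lipschitz in $u$ and satisfies
$$f_i(v)\le \hat f_{i,u}(v)\le f_i(v)+2C_1\|v-u\|^\beta. \tag{3}$$

If $u$ satisfies (2), so does a small tensor grid with $\beta^{d+m}$ nodes and a vertex at $u$. Interpolation on this grid recovers $T_{i,u}$ to any prescribed uniform precision. We call these $\beta^{d+m}$ rounds a *probe* at $u$.

We treat probes as exact. The tables and final models below are Lipschitz functions of finitely many Taylor polynomials. Hence, a fine enough grid changes them by at most $\varepsilon$, which affects only constants.

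### 3.2. Pricing the aggregate

A *mixed profile* $\pi=(\pi_1,\dots,\pi_N)$ is a list of finitely supported laws on $[0,1]^d$. Its mean aggregate is $\bar\sigma(\pi):=\frac1N\sum_i\mathbb E_{\pi_i}\phi_i$. These means form a compact convex set $S\supseteq\sigma(X)$.

Let $L:=m+2$ and $\Lambda:=\{\lambda\in\mathbb R^m:\|\lambda\|_1\le L\}$. For $s\in S$ and $\lambda\in\Lambda$, define
$$\mathcal L_i(y;s,\lambda):=f_i(y,s)+\lambda^\top(\phi_i(y)-s),\qquad g_i(s,\lambda):=\min_y\mathcal L_i(y;s,\lambda),\qquad g:=\frac1N\sum_i g_i.$$
A probe at $u$ provides the *score* $Z_i(u;s,\lambda):=\min_y[\hat f_{i,u}(y,s)+\lambda^\top(\phi_i(y)-s)]$. Scores are bounded by $C$ and, by (3),
$$g_i(s,\lambda)\le Z_i(u;s,\lambda)\le\mathcal L_i(y;s,\lambda)+2C_1\|(y,s)-u\|^\beta\quad\text{for all }y. \tag{4}$$

Fix $\varepsilon$-nets $S_\varepsilon\subseteq S$ and $\Lambda_\varepsilon\subseteq\Lambda$, each with at most $C\varepsilon^{-m}$ points.

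### 3.3. SURVEY-AND-COMMIT

Algorithm 1 summarizes the method. Its probing schedules depend on $N$ and $c$ and are given in Section 4.

**Algorithm 1: SURVEY-AND-COMMIT**

1. **Survey:** collect probes and compute a table $\hat g$ on $S_\varepsilon\times\Lambda_\varepsilon$.
2. **Select:** choose $\hat s\in\arg\min_{s\in S_\varepsilon}\max_{\lambda\in\Lambda_\varepsilon}\hat g(s,\lambda)$.
3. **Commit:** collect probes with aggregate near $\hat s$. Let $\tilde f_i(y)$ be the minimum of $\hat f_{i,u}(y,\hat s)$ over the probes $u$ of agent $i$. Return a minimizer $\hat x$ of $\frac1N\sum_i\tilde f_i(x_i)+L\|\sigma(x)-\hat s\|$.

To state the result, set
$$h:=\varepsilon^{1/\beta},\qquad \theta:=\max\Big\{0,1-\frac d\beta\Big\},\qquad \kappa:=\min\Big\{1,\frac{d+m}{2\beta}\Big\},$$
and let $\mathcal R:=\mathcal R_1+\mathcal R_2+\mathcal R_3$, where
$$\mathcal R_1:=\frac{h^{-d}}{(c+\varepsilon^{1/(\beta+1)})^{\theta}},\qquad \mathcal R_2:=\frac{h^{-d}}{(c+h)^m\min\{\log N,\,h^{-d/2}\}},\qquad \mathcal R_3:=\frac{h^{-(d+m)}}{N^\kappa}.$$

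**Theorem 1** *Consider problem (1) under Assumptions 1 and 2, with feedback (2). There exists $C=C(d,m,\beta)$ such that, for all $\varepsilon\le1/C$, $N\ge C/\varepsilon$, and $c\in(0,1]$,*
$$\frac{\mathcal R}{C\log(1/\varepsilon)}\le\mathcal Q^\star(N,\varepsilon,c)\le C\,\mathcal R\log^6(1/\varepsilon).$$
*If moreover $N\ge C\varepsilon^{-8(m+1)}$, then*
$$\mathcal R/C\le\mathcal Q^\star(N,\varepsilon,c)\le C\,\mathcal R.$$
*The lower bounds hold even with $V_i=0$ and linear $\phi_i$.*

The factor $h^{-d}$ is the classical cost of minimizing one smooth function of $d$ variables (Nemirovsky and Yudin, 1983). In $\mathcal R_1$ it is inflated because only a few agents may be able to explore at once without displacing the aggregate. The term $\mathcal R_2$ accounts for the roughly $(c+h)^{-m}$ regions that the aggregate must actually visit. The term $\mathcal R_3$ limits the benefit of asking different users different questions.

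## 4. Complexity Analysis

Throughout, $\varepsilon$ is sufficiently small and $N\ge1/\varepsilon$. For the upper bounds, we assume $h=2^{-\bar\ell}$ with $\bar\ell$ an integer and prove accuracy $C\varepsilon$. Rescaling $\varepsilon$ by a constant then gives the stated bounds.

Let $x^\star$ solve (1) and let $s^\star\in S_\varepsilon$ be within $\varepsilon$ of $\sigma(x^\star)$. Since $f_i$ is $(m+1)$-Lipschitz in the aggregate, all $\lambda\in\Lambda$ satisfy
$$g(s^\star,\lambda)\le\frac1N\sum_i\mathcal L_i(x_i^\star;s^\star,\lambda)\le F^\star+2L\varepsilon. \tag{5}$$
We call a table *valid* if, on $S_\varepsilon\times\Lambda_\varepsilon$,
$$\hat g(s,\lambda)\ge g(s,\lambda)-C\varepsilon,\qquad \hat g(s^\star,\lambda)\le F^\star+C\varepsilon.$$

### Preparatory Lemmas

**Lemma 1 (Rounding)** *For every mixed profile $\pi$, there is a random $x\in X$ with marginals $\pi_i$ such that $\|\sigma(x)-\bar\sigma(\pi)\|\le m/N$ always holds.*

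*Proof.* Consider the profiles whose supports are contained in those of $\pi$ and whose mean aggregate is $\bar\sigma(\pi)$. They form a polytope defined by nonnegativity and $N+m$ equations. A vertex has at most $N+m$ nonzero entries, so at most $m$ agents randomize. Write $\pi$ as a mixture of vertices, draw a vertex, and then draw the decisions. ∎

**Lemma 2 (Selection)** *If $\hat g$ is valid, there is $x^\circ\in X$, determined by $\hat s$ and the costs, such that $\|\sigma(x^\circ)-\hat s\|\le C_2\varepsilon$ and*
$$F(\hat x)\le F^\star+C_2\varepsilon+\frac1N\sum_ie_i,\qquad e_i:=\tilde f_i(x_i^\circ)-f_i(x_i^\circ,\hat s)\ge0,$$
*where $C_2$ depends only on $d,m,\beta$.*

*Proof.* Let $x^\circ$ minimize $H(x):=\frac1N\sum_if_i(x_i,\hat s)+L\|\sigma(x)-\hat s\|$, and note that $H(x)\ge F(x)+\|\sigma(x)-\hat s\|$. The pairs formed by the mean cost and the mean aggregate of a mixed profile fill a compact convex set. Hence, the minimax theorem gives
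$$\max_{\lambda\in\Lambda}g(\hat s,\lambda)=\min_\pi\Big[\frac1N\sum_i\mathbb E_{\pi_i}f_i(\cdot,\hat s)+L\|\bar\sigma(\pi)-\hat s\|\Big].$$
By Lemma 1, the right side is at least $H(x^\circ)-Lm/N$. The left side is at most $F^\star+C\varepsilon$, by validity, the choice of $\hat s$, and the Lipschitz continuity of $g$ in $\lambda$. Thus $H(x^\circ)\le F^\star+C_2\varepsilon$, which gives the first claim. The objective of the commit step dominates $F$ and equals $H(x^\circ)+\frac1N\sum_ie_i$ at $x^\circ$, which gives the second. ∎

The next lemma shows that few aggregates leave little room for exploration.

**Lemma 3 (Stations)** *Let $G\subset[0,1]^d$ be finite and nonempty, and let $r\le1$ be a power of $2$. There are finitely many stations $a\in S$, with rates $p_a\in\{r,2r,4r,\dots,1\}$ and mixed profiles $\pi^a$, such that:*

1. *$\bar\sigma(\pi^a)=a$ and $\pi_i^a\ge p_a\,\mathrm{Unif}(G)$ for all $i$;*
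2. *every $s\in S$ is within $2r$ of a station;*
3. *at most $Cp\,r^{-m}$ stations have rate $p$.*

*Proof.* Let $b$ be the mean aggregate when all agents use $\mathrm{Unif}(G)$, and let $S^p:=(1-p)S+pb\subseteq S$. Every point of $S$ is within $p$ of $S^p$. For each dyadic cube of side $r$ meeting $S^r$, take the largest rate $p$ for which it meets $S^p$, and place a station in the intersection. This gives the first two claims.

A cube with rate $p<1$ misses the convex set $S^{2p}$ and lies in $S^{2p}+[-3p,3p]^m$. Adding a coordinate segment of length $6p$ to a convex set increases its volume by $6p$ times the volume of its projection. Doing so $m$ times shows that these cubes have total volume at most $Cp$. The case $p=1$ is immediate. ∎

The next lemma explores any set of configurations, whatever its shape, without leaving it.

**Lemma 4 (Design)** *For every nonempty $\mathcal X\subseteq X$ and $B\ge1$, there is a finitely supported law $\mu$ on $\mathcal X$ whose marginals satisfy*
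$$\frac1N\sum_i\int_0^1\frac{t^{d-1}\,dt}{\big(1+B\,\mu_i\{y:\|y-x_i\|\le t\}\big)^2}\le\frac CB\qquad\text{for all }x\in\mathcal X.$$

*Proof.* Let $\chi(z):=(1+z)^{-2}$ and choose $k\ge1$ with $2^{-kd}\le1/B$. The left side is at most $1/B+2^d\Psi(\mu,x)$, where
$$\Psi(\mu,x):=\frac1N\sum_i\sum_{\ell=1}^k2^{-\ell d}\chi\big(B\mu_i(I_\ell(x_i))\big).$$
This depends on $x$ only through the cubes $I_k(x_i)$, so we may replace $\mathcal X$ by a finite set of representatives. Since $\Psi$ is continuous and convex in $\mu$, the minimax theorem gives
$$\min_\mu\max_x\Psi(\mu,x)\le\max_\nu\mathbb E_{x\sim\nu}\Psi(\nu,x)=\max_\nu\frac1N\sum_i\sum_I|I|\,\nu_i(I)\,\chi(B\nu_i(I)).$$
Here $I$ ranges over dyadic cubes of levels $1,\dots,k$, and $|I|$ is its volume.

Fix $i$ and $z>0$. The maximal cubes with $B\nu_i(I)\le z$ are disjoint. Summing $|I'|\nu_i(I')$ over such a cube $I$ and its descendants gives at most $2|I|\nu_i(I)$. Therefore
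$$\sum_{I:\,B\nu_i(I)\le z}|I|\,\nu_i(I)\le2z/B.$$
Integrating against $-\chi'(z)\,dz=2(1+z)^{-3}dz$ bounds the minimax value by $2/B$. ∎

The next lemma imitates, in expectation, the best of $B$ samples with about $B/D$ samples.

**Lemma 5 (Extrapolation)** *Let $\gamma:=\beta+1$, let $D\ge1$ be an integer, and let $B\ge D^2$. There are $k\le2\gamma B/D$ and a $7^{\gamma D}$-Lipschitz map $Y:\mathbb R^k\to\mathbb R$, with $Y(0)=0$, having the following property. If $Y$ is evaluated at independent copies of a bounded variable $Z\le z'$, then for all $z\le z'$,*
$$\operatorname{ess\,inf}Z\le\mathbb EY\le z+\int_z^{z'}\min\Big\{1,\frac1{B\,\mathbb P(Z\le\tau)}\Big\}^\gamma d\tau.$$

*Proof.* With $\mathsf T_D$ the Chebyshev polynomial, define
$$P(v):=\Big[(1-v)\,\frac{1-\mathsf T_D(1-2v)}{2D^2v}\Big]^\gamma=1+\sum_{j=1}^{\gamma D}b_jv^j.$$
At $v=\sin^2t$, the fraction equals $\sin^2(Dt)/(D^2\sin^2t)$. Thus $P(1)=0$ and $0\le P(v)\le\min\{1,(1-v)/(D^2v)\}^\gamma$ on $[0,1]$. By the Chebyshev recurrence, the absolute coefficients of $\mathsf T_D(1-2v)$ sum to at most $7^D$. Hence $\sum_j|b_j|\le7^{\gamma D}$.

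Take $\gamma D$ batches of $n:=\lceil B/D^2\rceil$ samples, with minima $W_1,\dots,W_{\gamma D}$, and set
$$Y:=-\sum_jb_j\max_{l\le j}W_l.$$
Let $u(\tau):=\mathbb P(Z\le\tau)$ and $v:=1-(1-u)^n$. For any lower bound $z_0$ of $Z$, we have $\mathbb E\max_{l\le j}W_l=z_0+\int_{z_0}^\infty(1-v^j)\,d\tau$. Since $\sum_jb_j=-1$,
$$\mathbb EY=z_0+\int_{z_0}^\infty P(v(\tau))\,d\tau.$$
Both bounds follow, because $v/(1-v)=(1-u)^{-n}-1\ge nu$. ∎

**Lemma 6 (Similar Populations)** *Let $K\ge12$ and $N\ge3$ be integers. Set $D:=\min\{\lceil2\log N\rceil,\lfloor\sqrt{K/3}\rfloor\}$ and $k:=\lfloor K/(60D)\rfloor$. There are mixtures $\nu_0,\nu_1$ of i.i.d. Bernoulli laws on $\{0,1\}^K$ with $\nu_0(0)-\nu_1(0)\ge1/20$, whose marginals on $k$ coordinates are within $N^{-2}$ in total variation.*

*Proof.* On the $D+2$ nodes $\{0,1,4,\dots,D^2\}\cup\{2\}$, the divided-difference weights $\omega(t):=\prod_{t'\ne t}(t-t')^{-1}$ annihilate polynomials of degree at most $D$. For $1\le j\le D$,
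$$\frac{|\omega(j^2)|}{|\omega(0)|}=\frac{4\,(D!)^2}{(D-j)!\,(D+j)!\,|j^2-2|}\le\frac4{|j^2-2|},$$
and these ratios sum to at most $8$. The positive and negative parts of $\omega$ have equal mass. One of them omits the node $2$, so this mass is at most $9|\omega(0)|$.

Normalize the two parts, giving index $0$ to the one containing the node $0$. Define $\nu_0$ and $\nu_1$ by drawing $t$ from the corresponding part and then drawing independent bits of mean $u=3t/K\le1$. Then $\nu_0(0)\ge1/9$ and $\nu_1(0)\le e^{-3}$, which gives the first claim.

If $D=\lfloor\sqrt{K/3}\rfloor$, then $k\le D$ and the marginals coincide. Otherwise, expand the probabilities of the $2^k$ patterns in powers of $u$. The absolute coefficients of $u^l$ sum to $\binom kl2^l$, and the terms with $l\le D$ cancel. The distance is thus at most
$$\sum_{l>D}\binom kl\Big(\frac{6D^2}K\Big)^l\le\sum_{l>D}(e/10)^l\le3^{-D}\le N^{-2}.\qquad∎$$

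### Proof of Theorem 1

#### Step 1: An upper bound for all $N\ge1/\varepsilon$

We show that
$$C\log^5N\,\big(h^{-d}(c+h)^{-m}+\mathcal R_3\big) \tag{6}$$
rounds suffice.

*Tours.* Apply Lemma 3 with $G=G_\ell$, where $\ell\le\bar\ell$, and with $r\ge h$. At each station, draw $\lceil C|G_\ell|\log N/p_a\rceil$ independent roundings of $\pi^a$ from Lemma 1. By a union bound, some outcome has every agent visiting every point of $G_\ell$. Fix such an outcome at each station.

Since $\sum_a1/p_a\le Cr^{-m}\log N$, we obtain a *level-$\ell$ tour* of at most $C2^{\ell d}r^{-m}\log^2N$ configurations. For all $i$, $y\in G_\ell$, and $s\in S$, it contains an $x$ with $x_i=y$ and $\|\sigma(x)-s\|\le(m+2)r$.

*Small radius.* If $c\le2(m+2)h$, exhaustive search suffices. Take $r=h$ and probe at $(x_i,\sigma(x))$ along the level-$\bar\ell$ tour. By (3), the minimum of the resulting models is within $C\varepsilon$ of $f_i$ on $[0,1]^d\times S$. Solving (1) with these models proves (6).

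Otherwise, choose $r$ with $c/2<(m+2)r\le c$. Every point of $G_\ell\times S$ can then be probed during the level-$\ell$ tour.

*Survey.* Fix $s_I\in I\cap S$ for each dyadic cube $I$ meeting $S$. Set $g_i^{-1}:=0$ and
$$g_i^\ell(s,\lambda):=\min_{y\in G_\ell}Z_i\big((y,s_{I_\ell(s)});s,\lambda\big).$$
By (4), $0\le g_i^\ell-g_i\le C2^{-\ell\beta}$, so $|g_i^\ell-g_i^{\ell-1}|\le C2^{-\ell\beta}$. For each agent and each such cube of level $\ell\le\bar\ell$, draw an independent Bernoulli variable $\xi_{i,I}$ with mean
$$q_\ell:=\min\Big\{1,\frac{2^{-2\ell\beta}\log^2N}{N\varepsilon^2}\Big\}.$$
If $\xi_{i,I}=1$, agent $i$ probes $G_\ell\times\{s_I,s_{I'}\}$ during the level-$\ell$ tour. Here $I'$ is the parent of $I$, omitted for $\ell=0$. Since $G_{\ell-1}\subset G_\ell$, these probes determine
$$\hat g(s,\lambda):=\frac1N\sum_i\sum_{\ell=0}^{\bar\ell}\frac{\xi_{i,I_\ell(s)}}{q_\ell}\,(g_i^\ell-g_i^{\ell-1})(s,\lambda).$$

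The mean of $\hat g$ is within $C\varepsilon$ of $g$. Its random summands, those with $q_\ell<1$, are independent and bounded by $C\varepsilon/\log^2N$. Their total variance is at most $C\varepsilon^2/\log N$, because $\bar\ell\le C\log N$. Bernstein's inequality, a union bound over at most $CN^{2m}$ entries, and (5) show that $\hat g$ is valid with probability at least $1-1/N$.

*Cost.* At one configuration of the level-$\ell$ tour, at most $C(1+c2^\ell)^m$ cubes have $s_I$ or $s_{I'}$ within $c$ of the aggregate. Apply Chernoff's bound and a union bound over agents and configurations. With probability at least $1-1/N$, no agent needs more than $C(q_\ell(1+c2^\ell)^m+\log N)$ probes at any configuration. We abort otherwise. Level $\ell$ therefore costs at most
$$Ch^{-d}c^{-m}\log^3N+C2^{\ell(d+m)}q_\ell\log^2N.$$
Using $\min\{1,z\}\le z^\kappa$ and $2\beta\kappa\le d+m$, we get $2^{\ell(d+m)}q_\ell\le\mathcal R_3\log^2N$. Summing over the levels gives (6).

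*Commit.* One more tour probes $G_{\bar\ell}\times\{\hat s\}$. Then $e_i\le C\varepsilon$ for all $i$, and Lemma 2 applies.

#### Step 2: A sharp upper bound for $N\ge\varepsilon^{-8(m+1)}$

We show that $C(\mathcal R_1+\mathcal R_2)$ rounds suffice.

*Survey.* If $c\ge32h$, choose a power of two $r\in(c/32,c/16]$. Otherwise, take $r=h$. Apply Lemma 3 with $G=G_{\bar\ell}$, and assign each point of $S_\varepsilon$ to a station within $2r$. Let
$$D:=\Big\lfloor\min\Big\{\frac{\log N}{16\gamma},\,h^{-d/2}\Big\}\Big\rfloor,$$
so that $7^{\gamma D}\le N^{1/8}$.

Consider a station $a$ with $M_a\ge1$ assigned points, and put $B:=h^{-d}p_a^{-\theta}$. Let $\mu$ be given by Lemma 4 for $\mathcal X_a:=\{x:\|\sigma(x)-a\|\le3r\}$. Set $\pi_i:=(\mu_i+\pi_i^a)/2$, or $\pi:=\pi^a$ if $\mathcal X_a$ is empty. All assigned points are within $4r$ of $\bar\sigma(\pi)$.

Each agent independently picks a uniform assigned point $s_i$. Its *nominal aggregate* is $s_i':=s_i$ if $c\ge32h$, and $s_i':=\bar\sigma(\pi)$ otherwise. In both cases, $\|s_i'-s_i\|\le4h$.

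With $k$ and $Y$ from Lemma 5, implement $k$ independent configurations drawn from $\bigotimes_i\pi_i$. Suppose for now that agent $i$ probes $(x_i,s_i')$ in each. Let $Y_i(\lambda)$ be $Y$ applied to its $k$ scores at $(s_i,\lambda)$. For $s$ assigned to $a$, set
$$\hat g(s,\lambda):=\frac1N\sum_iM_a\mathbf 1\{s_i=s\}\,Y_i(\lambda).$$
Since $\theta<1$, Lemma 3 gives $\sum_ap_a^{-\theta}\le Cr^{-m}$. The survey thus takes at most $Cr^{-m}h^{-d}/D\le C\mathcal R_2$ rounds.

*Bias.* Lemma 5 and (4) give $\mathbb E\hat g\ge g$. Now let $a$ be the station of $s^\star$, so that $x^\star\in\mathcal X_a$. Let $u_i(t)$ and $v_i(t)$ be the masses that $\pi_i$ and $\mu_i$ give to the ball of radius $t$ around $x_i^\star$. Apply (4) with $y=x_i^\star$, and then Lemma 5 with $z=\mathcal L_i(x_i^\star;s^\star,\lambda)+2C_1(4h)^\beta$ and $z'=z+2C_1$. This yields
$$\mathbb E[Y_i(\lambda)\mid s_i=s^\star]\le\mathcal L_i(x_i^\star;s^\star,\lambda)+C\varepsilon+C\int_h^1\frac{t^{\beta-1}\,dt}{(1+Bu_i(t))^{\beta+1}}. \tag{7}$$

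For $h\le t\le1$, we have both $u_i(t)\ge v_i(t)/2$ and $u_i(t)\ge p_a(t/4)^d/2$. Moreover,
$$\frac{t^{\beta-d}}{(1+Bp_at^d)^{\beta-1}}\le h^{\beta-d}p_a^{-\theta}=\varepsilon B.$$
This is immediate if $d\ge\beta$. If $d<\beta$, it follows by lowering the exponent $\beta-1$ to $(\beta-d)/d$. The integrand in (7) is therefore at most $C\varepsilon B\,t^{d-1}(1+Bv_i(t))^{-2}$. Averaging over $i$ and using Lemma 4 and (5), we get $\mathbb E\hat g(s^\star,\lambda)\le F^\star+C\varepsilon$.

*Fluctuations.* By Hoeffding's inequality, an average of $N$ independent variables in $[-b,b]$ is within $bN^{-1/4}$ of its mean, except with probability $2e^{-\sqrt N/2}$. Apply this to every entry of $\hat g$, with $b=C\varepsilon^{-m}N^{1/8}$, and to every coordinate of every implemented aggregate. There are at most $N^C$ such averages. With probability at least $1-1/N$, all entries are thus within $C\varepsilon^{-m}N^{-1/8}\le C\varepsilon$ of their means, and all aggregates are within $N^{-1/4}\le h$ of $\bar\sigma(\pi)$.

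On this event, the nominal probes satisfy (2) if $c\ge32h$. We abort if one does not. If $c<32h$, the agents probe $(x_i,\sigma(x))$ instead. This changes each score by at most $CN^{-1/4}$, and so each entry by at most $C\varepsilon^{-m}N^{-1/8}\le C\varepsilon$. In both cases, the table is valid.

*Commit.* Set $p:=\max\{c/2,\varepsilon^{1/(\beta+1)}\}$ and $B:=\lceil h^{-d}p^{-\theta}\rceil\le C\mathcal R_1$. Let $\mu$ be given by Lemma 4 for $\{x:\|\sigma(x)-\hat s\|\le C_2\varepsilon\}$, which contains $x^\circ$. Implement $B$ independent draws from $\mu$, probing at $(x_i,\sigma(x))$.

Let $\Delta_i$ be the distance from $x_i^\circ$ to the nearest decision tried by agent $i$ in these draws. By (3), $e_i\le C(\varepsilon+\Delta_i^\beta)$. Since $(1-u)^B\le2(1+Bu)^{-2}$ on $[0,1]$, Lemma 4 gives
$$\frac1N\sum_i\mathbb E\Delta_i^d\le C/B. \tag{8}$$
If $d\ge\beta$, Jensen's inequality yields $\frac1N\sum_i\mathbb Ee_i\le C\varepsilon$.

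If $d<\beta$, also implement $B$ independent roundings of the profile $(1-p)\mu_i+p\,\mathrm{Unif}(G_{\bar\ell})$. Their aggregates are within $p+C\varepsilon\le2p$ of $\hat s$. Probe at $(x_i,\hat s)$ if $p=c/2$, and at $(x_i,\sigma(x))$ otherwise. In the latter case, $p^\beta=\varepsilon/p$.

For $t\ge h$, agent $i$ misses the ball of radius $t$ around $x_i^\circ$ with probability at most $\exp(-Bp(t/4)^d)$. Hence, the error $e_i'$ of the best new model at $(x_i^\circ,\hat s)$ satisfies
$$\mathbb Ee_i'\le C\big(\varepsilon/p+(Bp)^{-\beta/d}\big)\le C\varepsilon/p.$$
Combining the two sets of probes,
$$e_i\le C\varepsilon+C\min\{e_i',\Delta_i^\beta\}\le C\varepsilon+C(e_i')^\theta\Delta_i^d.$$
Independence, Jensen's inequality, and (8) give $\frac1N\sum_i\mathbb Ee_i\le C\varepsilon+C(\varepsilon/p)^\theta/B\le C\varepsilon$.

In both cases, Markov's inequality and Lemma 2 give accuracy $C\varepsilon$ with probability at least $3/4$.

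#### Step 3: The lower bound $\mathcal R_1$

In Steps 3–5, we run a correct $Q$-round algorithm on random instances with $V_i=0$. Let $\psi$ be a smooth $[0,1]$-valued bump, in the dimension required, with $\psi(0)=1$ and support in the open cube of side $1$ centered at $0$. Let $\zeta$ be a smooth $[0,1]$-valued cutoff, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Bumps of width $\rho\le1$ have height $\alpha:=\rho^\beta/C_3$, where $C_3\ge1$ is large enough for the functions below to satisfy Assumption 2.

Let $\nu^{(p)}$ be the law on $\{0,1\}^K$ that gives a uniform unit vector with probability $p$, and zero otherwise. After $l$ of its bits have been read as zeros, a new bit equals one with probability
$$p/(K-pl). \tag{9}$$

Take $p:=1/4$ if $d\ge\beta$. Otherwise, take $p:=\min\{1/4,\max\{c,(4C_3\varepsilon)^{1/(\beta+1)}\}\}$. Define $\rho$ by $\alpha p=4\varepsilon$, so that $\rho\le p$. Place $K\ge\rho^{-d}/C$ disjoint open cubes of side $\rho$, with centers $y^k$, in $\{y\in[0,1]^d:y_1\ge1/2\}$. Draw independent $w_i\sim\nu^{(p)}$ and set
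$$\phi_i(y):=(y_1,0,\dots,0),\qquad U_i(y,s):=-\alpha\,\zeta(s_1/p)\sum_kw_{ik}\,\psi\big((y-y^k)/\rho\big).$$

Since $pN$ is large, between $pN/2$ and $2pN$ agents have a bump with probability at least $11/12$. Sending them to their bumps and all others to $0$ shows that $F^\star\le-\alpha p/2$. An $\varepsilon$-optimal output must then collect at least $pN/4$ bumps.

A question depends on at most one bit, which we reveal to the algorithm. It reads a bit only if $y_1\ge1/2$ and $s_1<3p$. We claim that at most $16pN$ bits are read per round. This is trivial if $p=1/4$. Otherwise $c\le p$, so a read requires $x_{i,1}\ge1/4$ and $\sigma_1(x)\le4p$, which proves the claim.

Count the output as one more round. By (9), each new read finds a bump with conditional probability at most $2p/K$. Comparing the expected numbers of bumps found,
$$\frac23\cdot\frac{pN}4\le16pN(Q+1)\,\frac{2p}K.$$
Thus $Q+1\ge K/(192p)\ge h^{-d}p^{d/\beta-1}/C$. Since $\varepsilon$ is small, $Q\ge\mathcal R_1/C$.

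#### Step 4: The lower bound $\mathcal R_2$

*A hidden aggregate.* Call $\lceil N/2\rceil$ agents *respondents* and give them $\phi_i=0$. Split the others evenly into $m$ groups, all with $U_i=0$. In group $l$, let $\phi_i(y)$ be $y_1$ times the $l$-th coordinate vector. Then $\sigma(X)\supseteq[0,1/(4m)]^m$.

Let $\delta_0:=4\sqrt{(m+1)\log N/N}$ and $\delta\in[\delta_0,1/4]$, and define $\rho$ by $\alpha\delta=8\varepsilon$. Assume $\rho\le1/(4m)$. Take $K=\lfloor1/\rho\rfloor^d$ disjoint open cubes of side $\rho$ in $[0,1]^d$, with centers $y^k$. Take *sites* $s^1,\dots,s^J\in[0,1/(4m)]^m$ at mutual distance at least $\rho$, so that $J\le N^m$. For respondents, set
$$U_i(y,s):=-\alpha\sum_{j,k}w_{ijk}\,\psi\big((y-y^k,\,s-s^j)/\rho\big).$$
Again, each question reads at most one bit.

Let $\nu_0,\nu_1$ be laws on $\{0,1\}^K$ with $\nu_0(0)-\nu_1(0)\ge\delta$. Under $\mathbb P_0$, the vectors $w_{ij}$ are independent with law $\nu_0$. Under $\mathbb P_j$, those of site $j$ have law $\nu_1$ instead. The output *selects* $j$ if $\|\sigma(\hat x)-s^j\|<\rho/2$.

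At every site, the fraction of respondents with a bump is within $\delta/4$ of its mean, except with total probability $2Je^{-N\delta^2/16}\le2/N$. On this event, under $\mathbb P_j$, an output that does not select $j$ loses at least $\alpha\delta/4=2\varepsilon$. Hence
$$\mathbb P_j(\text{the output selects }j)\ge2/3\quad\text{for all }j. \tag{10}$$

*Counting visits.* Take $\delta=1/20$, the laws and the integer $k$ of Lemma 6, and $J\ge(c+h)^{-m}/C$ sites at mutual distance at least $\rho+2c$. If $J<10$, then $\mathcal R_2\le C\mathcal R_1$ and Step 3 suffices. So assume $J\ge10$.

A round *visits* $j$ if $\|\sigma(x)-s^j\|<c+\rho/2$. It visits at most one site and reads bits only there. Suppose that $Q\le J(k+1)/10$. Then at most $J/10$ sites are visited more than $k$ times, and at most one is selected. Thus, for some $j$, the event $E$ that $j$ is visited at most $k$ times and is not selected has $\mathbb P_0(E)\ge4/5$.

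We can decide $E$ by stopping before visit $k+1$, having read at most $k$ bits of each $w_{ij}$. Given its mixing parameter, each such vector has i.i.d. bits. We may therefore answer its successive new reads with its first $k$ coordinates, whatever positions the algorithm chooses. Lemma 6 then gives $\mathbb P_j(E)\ge4/5-N\cdot N^{-2}>1/3$, contradicting (10). Hence $Q>J(k+1)/10\ge\mathcal R_2/C$.

#### Step 5: The lower bound $\mathcal R_3$

Use the hidden-aggregate construction with $\nu_0=\nu^{(1/2)}$, $\nu_1=\nu^{(1/2+\delta)}$, and $J\ge\max\{2,\rho^{-m}/C\}$ sites. By (9), the two conditional probabilities that a new bit equals one lie in $[1/(2K),3/4]$ and differ by at most $16\delta/K$. After a one is found, the rest of that vector is known. Each read at site $j$ thus contributes at most $C\delta^2/K$ to the Kullback–Leibler divergence between the transcripts under $\mathbb P_0$ and $\mathbb P_j$.

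There are at most $NQ$ reads in total. The chain rule, Pinsker's inequality, and (10), averaged over $j$, give
$$\frac23\le\frac1J+\sqrt{\frac{C\delta^2NQ}{JK}}.$$
Consequently,
$$Q\ge\frac{\rho^{-(d+m)}}{CN\delta^2}\ge\frac{h^{-(d+m)}\,\delta^{(d+m)/\beta}}{CN\delta^2}.$$
If $\rho>1/(4m)$, this bound is at most a constant and follows from Step 3. Choose $\delta=1/4$ if $\kappa=1$, and $\delta=\delta_0$ otherwise. We obtain $Q\ge\mathcal R_3/(C\log N)$.

#### Step 6: Conclusion

If $N\ge C\varepsilon^{-8(m+1)}$, then $\kappa\ge1/\beta$ gives $\mathcal R_3\le h^{-d}\le2\mathcal R_1$. Steps 2–4 thus prove the bounds with constant factors. For smaller $N$, we have $\log N\le C\log(1/\varepsilon)$ and $h^{-d}(c+h)^{-m}\le\mathcal R_2\log N$. Steps 1 and 3–5 then prove the remaining bounds. ∎

## 5. Examples

**Polynomial populations.** Let $C/\varepsilon\le N\le\varepsilon^{-A}$ for a fixed $A$. Up to powers of $\log(1/\varepsilon)$, Theorem 1 reads
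$$\mathcal Q^\star\approx h^{-d}\Big(\frac1{(c+h)^m}+\frac{h^{-m}}{N^\kappa}\Big).$$
For $c\le h$, exhaustive search is essentially optimal. Beyond $h$, the complexity falls as $c^{-m}$ until $c$ reaches $\min\{1,hN^{\kappa/m}\}$, and a larger radius brings no further gain. For $d=m=\beta=2$, the second term is dominated by the first, which gives the rate in Section 1.

**Very large populations.** Let $\log N\ge h^{-d/2}$ and $c\le h$. Up to constants,
$$\mathcal Q^\star\asymp h^{-d}\varepsilon^{-\theta/(\beta+1)}+h^{-m-d/2},$$
whereas $c=1$ gives $\mathcal Q^\star\asymp h^{-d}$. Thus a large enough population can replace imagination if and only if $d\ge\max\{\beta,2m\}$. The steering term can be the only obstacle: for $d=2$, $m=1$, and $\beta=3$, it is of order $h^{-9/4}$, while the other term is $h^{-2}$.

## 6. Conclusions

We characterized how the radius of hypothetical questions governs the feedback needed for smooth, nonconvex, personalized aggregative optimization. The rate is sharp up to logarithms for $N\ge C/\varepsilon$ and up to constants for $N\ge C\varepsilon^{-8(m+1)}$. The analysis assumes static costs and exact answers, and it does not bound communication or computation. Smaller populations, noisy answers, and time-varying costs remain open.
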